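# Stable Throughput of Queue-Aware Random Access With Many Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study slotted ALOHA with i.i.d. bursty arrivals, where a user adapts its transmission probability according to whether another queue is empty. Dimitriou and Pappas obtained the stability region for two users. We extend it to any number of users for a class of leader–follower networks, which contains their two-user model with multi-packet reception (MPR). The conditions involve stationary means of smaller subsystems and are exact apart from equality cases. We obtain such conditions also for their three-user ring on the collision channel, correcting an earlier statement.

Our main result concerns the ring with $N$ users, each observing one bit about one neighbor. Assume a collision channel and independent arrivals with bounded mean batch size. Then every rate vector with sum at most $1-O(N^{-1/80})$ is stable for a suitable cyclic order and suitable transmission probabilities. Thus one bit per user asymptotically gives the whole time-sharing region. For $N\ge3$ and equal rates, a loss of order at least $N^{-2}$ is unavoidable.

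## I. Introduction

Slotted ALOHA needs neither a controller nor memory, but it wastes most of the channel. With many equally loaded users its throughput is about $1/e$. Dimitriou and Pappas [1] proposed a queue-aware variant, in which a user transmits more aggressively when its neighbor has nothing to send. Their main theorem [1, Theorem III.1] gives the two-user stability region. On the collision channel, the union of these regions over the transmission probabilities fills the time-sharing triangle.

In this work we ask what remains of these facts in larger networks. The difficulty is that the system is no longer monotone. When a queue empties, its observer becomes more aggressive, and this can harm a third user.

### A. Related Work

The two-user region of ordinary ALOHA is due to Tsybakov and Mikhailov [2]. Rao and Ephremides [3] derived it by stochastic dominance, and [4] treats MPR. Szpankowski [5] gave recursive conditions for $N$ users, and Luo and Ephremides [6] introduced a stability rank of the queues. Borst, Jonckheere and Leskelä [7] obtained sharp conditions for general coupled queues whose service rates decrease as the other queues grow. These $N$-user results rely on monotonicity. Without it, random walks with bounded jumps in dimensions two and three are classified generically through induced chains [8]. We use both the rank idea of [6] and the induced chains of [8].

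The union of the ALOHA regions was found in [9] for a special correlated arrival process, and in [10] in a many-user limit. For equal rates, its total throughput tends to $1/e$.

Throughput one is attainable with other resources. Polynomial backoff [11] uses collision counters, the protocol of [12] keeps a state updated from common feedback, and [13] uses queue lengths and carrier sensing. Knowing which of *all* the queues are empty also suffices; see [14] for scheduling with such information. The protocol of [1] has none of these. A decision depends only on the present emptiness of two queues. We know of no earlier result showing that it approaches throughput one with many users.

### B. Contribution

#### 1) Stability Region for Fixed Probabilities

- We obtain the stability region, apart from equality cases, for leader–follower networks of any size (Theorem IV.1). No monotonicity is required, and [1, Theorem III.1] is a two-user instance.
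- We do the same for the three-user ring on the collision channel, with probabilities in $(0,1)$ (Theorem IV.2). We also give a counterexample to [1, Corollary VI.1].

#### 2) Union of the Stability Regions

- For the $N$-user ring on the collision channel, we determine the union over cyclic orders and probabilities up to a factor $1-O(N^{-1/80})$ (Theorem V.1). Arrivals are independent with bounded mean batch size, and the rates may be arbitrarily unequal.
- Under the same assumptions, the exact two-user coincidence with time-sharing fails for every $N\ge3$.

Section II describes the model and Section III develops two tools. Section IV treats fixed probabilities and Section V the union of the regions. The main collision estimate is proved in the Appendix.

## II. System Model

### A. Network Model

There are $N$ users with infinite buffers. The arrival vectors $A(t)$ are i.i.d. over slots, with means $0<\lambda_i<\infty$ and $P(A(t)=0)>0$. Put $q_i=P(A_i(t)>0)$. The queues evolve as
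$$Q(t+1)=Q(t)-D(t)+A(t),\qquad Z_i(t)=1_{\{Q_i(t)>0\}}.$$
The departure vector $D(t)\in\{0,1\}^N$ satisfies $D(t)\le Z(t)$ and is independent of $A(t)$. Given the past, its law depends only on $Z(t)$, and $D_i(t)$ has mean $\mu_i(Z(t))$.

The network is *stable* if $Q(t)$ converges in distribution to the same probability law from every initial state.

### B. Physical Layer Model

The functions $\mu_i$ can describe MPR, fading and power adaptation. On the *collision channel*, a packet departs exactly when it is the only one transmitted.

Let user $i$ watch user $w(i)$. When nonempty, user $i$ transmits with probability $\alpha_i$ if $w(i)$ is nonempty, and with probability $\alpha_i^*\ge\alpha_i$ otherwise. Given the state, these decisions are independent. In the *ring protocol*, the users form a cycle and each watches its predecessor. For $N=2,3$ this is the rule of [1].

Suppose all probabilities are below one. Write $a_i=\alpha_i/(1-\alpha_i)$ and $a_i^*=\alpha_i^*/(1-\alpha_i^*)$ for the odds, and let $\pi(z)>0$ be the probability that nobody transmits. On the collision channel,
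$$\mu_i(z)=z_i\,\pi(z)\,[a_iz_{w(i)}+a_i^*(1-z_{w(i)})].\tag{1}$$
We call user $h$ *free* if $\alpha_h=\alpha_h^*=:p_h\in(0,1)$.

## III. Preparatory Analysis

We allow a queue to take the value $\infty$, in which case it stays nonempty forever and is called *saturated*. A *regime* is a stationary version of the chain with a fixed, possibly empty, set of saturated users. The throughput of user $i$ in a regime is $\bar\mu_i=E\mu_i(Z)$.

**Lemma III.1.**

(a) *In every regime, $\bar\mu_i=\lambda_i$ for each unsaturated user.*

(b) *Suppose the empty state is reachable from every state and the network is not stable. Then there is a finite mixture of regimes, with positive weights and with some user saturated in at least one of them, in which the average throughput of each user $i$ is at most $\lambda_i$.*

(c) *Suppose that saturating a nonempty set $U$ leaves the other users stable, and that $\bar\mu_i<\lambda_i$ for all $i\in U$ in the resulting regime. Then the network is not stable.*

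*Proof.* (a) The increment of $\min(Q_i,k)$ has mean zero and absolute value at most $A_i+1$. Let $k\to\infty$.

(b) We use the standard averaging argument. The kernel is Feller on the compact space $(\mathbb N\cup\{\infty\})^N$. Hence the time-averaged laws from a finite state $x$ have an invariant subsequential limit $\nu$.

Only the class of $0$ can be recurrent, and it is aperiodic. The mass of $\nu$ on finite states is $P_x(\text{hit }0)$ if $0$ is positive recurrent, and zero otherwise. Since the network is not stable, this mass is below one for some $x$.

Cumulative departures are at most the initial content plus cumulative arrivals, and $\mu_i(Z)$ is continuous. Thus $E_\nu\mu_i(Z)\le\lambda_i$. Conditioning $\nu$ on the set of infinite coordinates gives the mixture.

(c) The regime is ergodic, so $\sum_{s<t}(A_i(s)-D_i(s))\to\infty$ almost surely for $i\in U$. For large $R$, all these sums stay above $-R$ with positive probability. If the queues in $U$ start at $R$, then on this event they never empty and they tend to infinity. ∎

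Parts (a) and (b) give the following elimination rule.

**(E)** If $\bar\mu_i>\lambda_i$ in every regime of the mixture in which $i$ is saturated, then $i$ is saturated in none of them.

For a free user $h$ on the collision channel, define
$$y_h^k=E[\pi(Z);\,Q_h\le k],\qquad \kappa_h=\frac{a_h}{q_h(1-p_h)}.$$

**Lemma III.2.** *Under (1), in every regime and for distinct free users $h,h'$,*
$$P(Q_h=Q_{h'}=k)\le\kappa_hy_{h'}^k+\kappa_{h'}y_h^k .$$

*Proof.* The set $\{Q_h\le k,\,Q_{h'}\le k\}$ is entered only when one of the two users succeeds while the other holds at most $k$ packets. This has probability at most $a_hy_{h'}^k+a_{h'}y_h^k$. From $Q_h=Q_{h'}=k$, the set is left whenever either user is silent and receives an arrival. This has probability at least $\max\{q_h(1-p_h),q_{h'}(1-p_{h'})\}$. In stationarity, the entry and exit probabilities are equal. ∎

## IV. Stability Region for Fixed Probabilities

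### A. The Case of $N$ Users

A *leader–follower network* consists of leaders and followers, and each follower $j$ watches a leader $w(j)$. For an arbitrary function $g>0$, the rates are
$$\mu_i(z)=a_iz_ig(z)\ \text{ for leaders},\qquad \mu_j(z)=z_jg(z)[a_jz_{w(j)}+a_j^*(1-z_{w(j)})]\ \text{ for followers}.$$
Here $a_i>0$, $a_j^*>0$ and $0\le a_j\le a_j^*$.

By (1), this covers the collision channel whenever adaptive users watch free users. It also covers symmetric MPR channels on which all users follow a common rule based on the number of nonempty queues, provided nonempty queues have positive rates.

For a leader, put $f_i(x)=a_ix$ and $\theta_i=\lambda_i/a_i$. For a follower, put
$$f_j(x)=a_jx+(a_j^*-a_j)(x-\theta_{w(j)})^+,$$
and let $\theta_j$ be the unique solution of $f_j(\theta_j)=\lambda_j$. Number the users so that $\theta_1\le\dots\le\theta_N$.

Let $\Sigma_k$ be the network with users $k,\dots,N$ saturated. If its other users are stable, let $I_k$ be the stationary mean of $g(Z)$ in $\Sigma_k$.

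**Theorem IV.1.** *In a leader–follower network, $I_k$ is defined whenever $\theta_l<I_l$ for all $l<k$. The network is stable if*
$$\theta_k<I_k,\qquad k=1,\dots,N.$$
*It is not stable if the first of these conditions to fail has $\theta_k>I_k$.*

*Proof.* Fix a regime and put $I=Eg(Z)$. If a leader $i$ is unsaturated, Lemma III.1(a) gives
$$E[g(Z);Z_i=0]=I-\theta_i.\tag{2}$$
If it is saturated, the left side is zero.

Let $s_i$ be the mean rate offered to user $i$. This is $a_iI$ for a leader and $a_iI+(a_i^*-a_i)E[g(Z);Z_{w(i)}=0]$ for a follower. By (2),
$$\bar\mu_i\le s_i\le f_i(I).\tag{3}$$
The first inequality is an equality when $i$ is saturated. The second is an equality unless $i$ follows a saturated leader.

An unsaturated follower with $a_j=0$ has an unsaturated leader, since its throughput is positive. Hence the unsaturated queues can all be drained, leaders first, during slots without arrivals. The state in which they are all empty therefore has positive probability, and in that state each of them is offered a positive rate. It follows that $\lambda_i<s_i$ for each unsaturated user, so
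$$i\text{ unsaturated}\ \Longrightarrow\ I>\theta_i.\tag{4}$$
The same draining shows that the empty state of the original network is reachable from every state.

We now use induction on $N$. The unsaturated users of $\Sigma_k$ form a smaller leader–follower network. Indeed, a follower $j<k$ with $w(j)\ge k$ has $\theta_j\le\theta_{w(j)}$. Thus $\lambda_j=a_j\theta_j$, and it becomes a leader with the same index. The conditions for this smaller network are the first $k-1$ conditions, which proves the first assertion.

Suppose all conditions hold but the network is not stable. Take the mixture of Lemma III.1(b), and let $k$ be the smallest user saturated in one of its regimes. Consider any regime of the mixture in which $k$ is saturated. Either it is the regime of $\Sigma_k$, so $I=I_k>\theta_k$, or some $l>k$ is unsaturated, so $I>\theta_l\ge\theta_k$ by (4).

Hence $\bar\mu_k=f_k(I)>\lambda_k$, unless $k$ follows a saturated leader. In that case $w(k)>k$, and $\bar\mu_k=a_kI>a_k\theta_k=\lambda_k$. This contradicts (E).

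Finally, if $\theta_k>I_k$, then (3) gives $\bar\mu_l\le f_l(I_k)<\lambda_l$ in $\Sigma_k$ for all $l\ge k$. Lemma III.1(c) applies. ∎

**Remark 1.** Consider two users on any MPR channel, with positive rates $a_i$ when both are nonempty and $b_i$ when alone. Take both as leaders, with $g(1,1)=1$, $g(1,0)=b_1/a_1$ and $g(0,1)=b_2/a_2$. If $\lambda_1/a_1\le\lambda_2/a_2$, the conditions become
$$\lambda_1<a_1,\qquad \lambda_2<b_2+(a_2-b_2)\lambda_1/a_1,$$
and otherwise the roles are exchanged. For $b_i\ge a_i$ this is [1, Theorem III.1]. For larger networks, as in [5], we do not have closed forms for all the $I_k$.

### B. The Ring With $N=3$ Users

Let user 2 watch 1, user 3 watch 2, and user 1 watch 3. Put $\rho_i=\lambda_i/a_i$, and rotate the labels so that $\rho_1$ is smallest. Set
$$\theta_2=\rho_1+a_2(\rho_2-\rho_1)/a_2^*.$$
Order the users as $(1,2,3)$ if $\theta_2\le\rho_3$, and as $(1,3,2)$ otherwise. Let $\tau_i$ be the throughput of user $i$ when it and all later users are saturated.

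**Theorem IV.2.** *Consider the collision channel with $0<\alpha_i\le\alpha_i^*<1$. Test the conditions $\lambda_i<\tau_i$ in the above order. Each $\tau_i$ is defined if the earlier conditions hold. The ring is stable if all three hold, and it is not stable if the first failure has $\lambda_i>\tau_i$.*

*Proof.* Once a user is saturated, the others form a leader–follower network with $g=\pi$. Let $I_1$ be the idle probability with all users saturated, and $I_2$ the idle probability with users 2 and 3 saturated. The first two conditions read $\rho_1<I_1$ and $\min(\theta_2,\rho_3)<I_2$. Theorem IV.1 therefore shows that the $\tau_i$ are defined as claimed. At a first strict failure, every saturated user has throughput below its arrival rate, so Lemma III.1(c) applies.

Suppose all three conditions hold but the ring is not stable. Let $k$ be the earliest user saturated in the mixture, and take a regime of the mixture in which $k$ is saturated. If all later users are saturated, then $\bar\mu_k=\tau_k>\lambda_k$. Otherwise one of the following cases occurs, with $I=E\pi(Z)$.

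- *$k=1$.* Some unsaturated user $j$ watches a saturated one. By (4), $I>\rho_j\ge\rho_1$, so $\bar\mu_1\ge a_1I>\lambda_1$.
- *$k=2$ is second in the order, and users 1 and 3 are unsaturated.* Then $I>\rho_3\ge\theta_2$ by (4). Since $E[\pi Z_1]\le\rho_1$, we get $\bar\mu_2\ge a_2\rho_1+a_2^*(I-\rho_1)>\lambda_2$.
- *$k=3$ is second in the order, and users 1 and 2 are unsaturated.* Then $I>\theta_2>\rho_3$ by (4), so $\bar\mu_3\ge a_3I>\lambda_3$.

Thus $\bar\mu_k>\lambda_k$ in every case, contradicting (E). ∎

**Remark 2.** Dummy packets do not yield a dominant system in this ring. Use the labels of [1], where user 3 watches user 1, and take the collision channel with
$$\alpha_1=\alpha_1^*=0.1,\quad\alpha_2=\alpha_2^*=0.9,\quad\alpha_3=0.5,\quad\alpha_3^*=0.9,\quad\lambda=(10^{-4},0.1,0.1).$$
If user 1 sends dummy packets, the three service rates in [1, Corollary VI.1] are at least $0.005$, $0.405$ and $0.35$. That corollary therefore asserts stability. However, Theorem IV.1 applies with $\theta_1=0.0009<\theta_2=1/90<\theta_3$, $I_1=0.045$ and $I_2=0.0107$. Since $\theta_2>I_2$, the network is not stable.

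## V. Union of the Stability Regions

In this section the channel is the collision channel, arrivals are independent across users, and
$$\lambda_i\le\beta q_i\quad\text{for all }i.\tag{5}$$
Thus the mean size of a nonempty batch is at most $\beta$. For rates below one, we may take $\beta=1$ for Bernoulli arrivals and $\beta=2$ for Poisson or geometric arrivals.

**Theorem V.1.** *Consider the ring protocol under these assumptions.*

1. *There is a constant $C$, depending only on $\beta$, such that whenever*
$$\sum_i\lambda_i\le1-CN^{-1/80},$$
*some cyclic order and some probabilities $0\le\alpha_i\le\alpha_i^*<1$ make the network stable.*
2. *Stability requires $\sum_i\lambda_i\le1$. If $N\ge3$ and the rates are equal, it requires $\sum_i\lambda_i\le1-1/(24\beta N^2)$, for every order and all probabilities.*

### A. Proof of Part 2

At most one packet departs per slot, which gives the first bound. Now let all rates equal $\lambda$, and let the network be stable. We may assume $N\lambda\ge1/2$. Some user $i$ has $\alpha_i\ge\lambda$, since otherwise Lemma III.1(c) applies with all users saturated.

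Consider the $N-2$ users other than $i$ and its observer. In stationarity, at least one of them transmits in slot $t+1$ with probability at least $(N-2)\lambda$. Their decisions depend only on queues other than $Q_i$, so they are independent of $A_i(t)$. If $A_i(t)>0$, user $i$ transmits in slot $t+1$ with probability at least $\alpha_i$. Therefore
$$1-N\lambda\ge P(\text{collision})\ge q_i\alpha_i(N-2)\lambda\ge\frac{(N-2)\lambda^3}{\beta}\ge\frac1{24\beta N^2}.\qquad∎$$

### B. Networks With Many Light Users

**Lemma V.2.** *Let $\theta>0$. Suppose the $\lceil N/2\rceil$ smallest rates sum to at most $\theta^2$, and $\sum_i\lambda_i<1-2\theta$. Then some ring is stable.*

*Proof.* Make these users free leaders with odds $\lambda_h/\theta$. Place each remaining user $j$ directly after a leader of its own, with $a_j=0$ and $a_j^*=\lambda_j/x$ for a small $x>0$. The indices in Theorem IV.1 are $\theta$ and $\theta+x$. It suffices to show that every regime has $I=E\pi(Z)>\theta+x$.

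Suppose $I\le\theta+x$. By (3), the total throughput is at most $\sum_i\lambda_i+O(x)$, where the constant does not depend on $x$. By (2), $y_h^0\le x$ for every leader. Lemma III.2 then shows that two leaders are empty together with probability $O(x)$.

A slot can be wasted only if it is idle, a leader transmits, or two leaders are empty. Since $\sum_hp_h\le\theta$, the total throughput is at least $1-2\theta-O(x)$. This is a contradiction for small $x$. ∎

### C. The Chain Construction

Put
$$n=\lfloor N^{1/80}\rfloor,\qquad\theta=1/n,\qquad\varepsilon=n^{21}/N,\qquad\Lambda=n^4/N.$$
By enlarging $C$, we may assume that $n$ is large in terms of $\beta$. From now on, the constants in $O(\cdot)$ depend only on $\beta$.

Call a user *light* if $\lambda_i\le1/(n^2N)$, *heavy* if $\lambda_i>n^2/N$, and *medium* otherwise. If at least half the users are light, Lemma V.2 proves part 1. Assume the contrary.

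Fewer than $N/4$ users have rate above $4/N$, so more than $N/4$ medium users have rate at most $4/N$. Also, fewer than $N/n^2$ users are heavy. Among the medium users of rate at most $4/N$, choose $M\le3N/n^2$ *heads* as follows.

- Choose one head for each heavy user. The head followed by that user is a *short chain*.
- Choose $\lceil N/n^2\rceil$ further heads. Place the remaining medium users behind them, at most $n^2$ behind each. These are the *long chains*.

The other members of a chain are its *followers*. The followers of a long chain have total rate at most $\Lambda$. Concatenate the chains and the light users to form the ring.

Every follower has $\alpha_j=0$ and $a_j^*=1/\varepsilon$. It is *active* if it is nonempty and its predecessor is empty. Heads and light users are free, with odds $a_h=\lambda_h/\theta_h$, where
$$\theta_h=\begin{cases}\theta-\varepsilon\lambda_j,&\text{if $h$ is the head of the heavy user $j$},\\ \theta,&\text{otherwise.}\end{cases}$$

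The design imitates token passing. An empty head activates its first follower, which activates the next one when it empties. An active follower transmits in almost every slot, which prevents other heads from emptying. Its rare silences let packets that arrive behind the token get through.

Since $\theta_h\ge\theta/2$, we have
$$\sum_{h\text{ free}}p_h\le\frac{26}n,\qquad\text{and for heads}\quad p_h\le a_h\le\frac{8n}N,\quad q_h\le\frac4N,\quad\kappa_h\le4\beta n.\tag{6}$$
In any regime, with $I=E\pi(Z)$, Lemma III.1(a) gives
$$y_h^0=I-\theta_h\ \text{ if the head $h$ is unsaturated},\qquad y_h^0=0\ \text{ otherwise}.\tag{7}$$
Let $K$ be the number of active followers.

**Lemma V.3.** *In every regime with $I\le\theta+\varepsilon\Lambda$, we have $P(K\ge2)=O(1/n)$.*

The proof is in the Appendix. A slot can be wasted only if it is idle, a free user transmits, or $K\ge2$. Hence, for some $C_1=C_1(\beta)$,
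$$I\le\theta+\varepsilon\Lambda\ \Longrightarrow\ \sum_i\bar\mu_i\ge1-C_1/n.\tag{8}$$

### D. Proof of Part 1

Choose $C$ so that the hypothesis implies $\sum_i\lambda_i<1-(C_1+26)/n$. The empty state is reachable from every state: drain the free users, and then each chain in order. Suppose the network is not stable, and take the mixture of Lemma III.1(b).

*Every regime has $I>\theta$.* Suppose $I\le\theta$. By (7) and $\pi>0$, the heads of long chains are never empty. Their first followers then have zero throughput, so they are saturated. Repeating this along each chain shows that all followers in long chains have zero throughput. A heavy user $j$ with head $h$ has throughput at most $y_h^0/\varepsilon\le\lambda_j$. By (6), the total throughput is at most $\sum_i\lambda_i+26/n$, contradicting (8).

It follows that a saturated free user has throughput $a_hI>\lambda_h$. By (E), no free user is saturated in the mixture.

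*Every regime of the mixture with a saturated user has total throughput above $\sum_i\lambda_i$.* If $I\le\theta+\varepsilon\Lambda$, this follows from (8). Otherwise, consider a chain containing a saturated follower. Whenever its head $h$ is empty, its first nonempty follower is active. By (1) and (7), its followers have total throughput at least $(I-\theta_h)/\varepsilon$. This exceeds $\Lambda$ in a long chain, and it exceeds the heavy user's rate in a short chain. So these followers send more than they receive. All users not among the followers of such chains are unsaturated and have throughput $\lambda_i$.

A regime without saturated users has total throughput exactly $\sum_i\lambda_i$. The mixture therefore has total throughput above $\sum_i\lambda_i$, contradicting Lemma III.1(b). ∎

**Remark 3.** With equal rates, the cyclic order is immaterial. The maximal stable throughput of the ring then tends to one, compared with $1/e$ for ordinary ALOHA. We have not optimized the exponent or the constant, so part 1 is informative only for very large $N$. We make no claim about delay.

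## VI. Conclusions

We extended the two-user stability theorem of [1] to leader–follower networks of any size and to the three-user ring on the collision channel, apart from equality cases. For the collision channel with independent arrivals of bounded mean batch size, we showed that a suitably ordered and tuned ring asymptotically attains the whole time-sharing region. The correct exponent of the loss, and the corresponding question for general MPR channels, remain open.

## Appendix: Proof of Lemma V.3

Fix a regime with $I\le\theta+\varepsilon\Lambda$. Let $G$ be the event that $K\ge1$ or some head is empty. Let $H_k$ be the number of heads holding exactly $k$ packets. Put $m_k=EH_k$ and $Y_k=\sum_hy_h^k$, where the sum is over heads.

By (7), $Y_0\le\varepsilon(M\Lambda+1)\le4n^2\varepsilon$. Since $\pi\le\varepsilon$ when $K\ge1$,
$$E[\pi;G]\le5n^2\varepsilon.\tag{9}$$

**Step 1: Few heads are close to emptying.** Lemma III.2 and (6) give
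$$m_k^2\le EH_k^2\le m_k+8\beta nMY_k .$$
Hence $m_k=O(1+\sqrt{NY_k/n})$, and in particular $m_0=O(n^{11})$.

Balancing the flow into and out of $\{Q_h=0\}$ gives
$$a_h(1-q_h)E[\pi;Q_h=1]=q_hP(Q_h=0).$$
As $q_h\le\lambda_h=a_h\theta_h$, we obtain $Y_1\le Y_0+2\theta m_0=O(n^{10})$. Therefore
$$m_1=O(n^{9/2}\sqrt N).\tag{10}$$

**Step 2: Heads rarely empty while $G$ holds.** Put $W=\lceil4\beta n^4N\rceil$, and observe slots $0,\dots,3W-1$. An *opening* in slot $t$ is a transition of a head from $Q_h(t)=1$ to $Q_h(t+1)=0$. It is *early* if $G$ holds at time $t$.

Let $V$ count the heads that hold exactly one packet at some time in $[0,3W]$. The probability of entering $\{Q_h=1\}$ equals that of leaving it, which is at most $(12n/N)P(Q_h=1)$. Thus
$$EV\le m_1(1+36Wn/N)=O(n^{19/2}\sqrt N).$$
With $v=n^{11}\sqrt N$, Markov's inequality gives $P(V>v)=O(1/n)$.

Given the state, an opening has probability at most $(8n/N)\pi H_1$. By (9), the probability of an early opening at a time when $H_1\le v$ is at most
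$$3W\cdot\frac{8n}{N}\cdot v\cdot5n^2\varepsilon=O(n^{39}/\sqrt N)=O(1/n).$$
So, with probability $1-O(1/n)$, there is no early opening.

**Step 3: Few chains contain an empty medium user.** Let $J$ count the openings that are not early. Between two consecutive such openings, the head that made the first must receive an arrival. That head is determined by the past, and its arrival probability is at most $4/N$. Hence $J-1$ is stochastically dominated by $\mathrm{Bin}(3W,4/N)$, whose mean is at most $49\beta n^4$. Chebyshev's inequality gives
$$P(J>100\beta n^4)=O(1/n).$$

Say that a chain is *swept* in an interval if its medium users receive arrivals there in strictly increasing slots, in chain order and starting with the head. A chain has at most $n^2+1$ medium users. By (5), each has $q_i\ge q:=1/(\beta n^2N)$. Since $Wq\ge4n^2$, the Chernoff bound shows that a sweep fails in $W$ slots with probability at most
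$$P(\mathrm{Bin}(W,q)\le n^2)\le e^{-n^2/2}.$$
As $M\le N<(n+1)^{80}$, all chains are swept in both $[0,W)$ and $[W,2W)$ with probability $1-O(1/n)$.

Let $\mathcal E$ be the event that there is no early opening, $J\le100\beta n^4$, and all these sweeps occur. Then $P(\mathcal E^c)=O(1/n)$.

Call a chain *open* if one of its medium users is empty, and *closed* otherwise. Suppose a chain is swept in an interval in which its head has no opening. Once the head receives its arrival, it stays nonempty and silences the first follower. That follower stays nonempty after its own arrival, and so on. The chain is therefore closed at the end of the interval. It remains closed until its head has an opening.

This has two consequences on $\mathcal E$.

(i) At each time in $[W,3W]$, at most $100\beta n^4$ chains are open. Indeed, each open chain must have had an earlier opening.

(ii) $G$ fails at some time in $[W,2W]$. If an opening occurs in $[W,2W)$, it is not early, so $G$ fails at that time. If none occurs, all chains are closed at time $2W$, and $G$ fails then.

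Call a slot *sparse* if at most $100\beta n^4$ chains are open at its start. A *hit* is a nonempty batch arriving at a medium user of an open chain. In a sparse slot, these users have total arrival rate at most
$$\omega=200\beta n^8/N.$$
Given the past, a hit thus has probability at most $\omega$. By independence, two hits in that slot have probability at most $\omega^2$.

**Step 4: Collisions between followers are brief.** Let $K'$ count the followers that have an empty predecessor and are either nonempty or heavy. Then $K\le K'$, and $K'$ depends only on which medium users are empty. Moreover, $K'=0$ whenever $G$ fails.

Let $S$ be the first time $t\ge W$ at which $G$ fails. Call slot $t$ *faulty* if any of the following holds:

- it is not sparse;
- it contains an early opening;
- it contains two hits;
- it contains a hit while $K'(t)\ge2$.

Let $\sigma$ be the first faulty slot at or after $S$, with $\sigma=\infty$ if there is none.

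*Claim.* For $S\le t\le\sigma$, we have $K'(t)\le2$. Whenever $K'(t)=2$, there is a *marked* active medium follower whose successor in the chain is empty or absent. All its packets arrived in the hit that began the current run of times with $K'=2$.

We use induction, starting from $K'(S)=0$. In a non-faulty slot, at most one medium user becomes empty, and at most one becomes nonempty, necessarily by a hit. Apply these two changes in this order.

If a follower becomes empty, it stops being counted, and only its successor can start being counted. So $K'$ does not increase, and it decreases if this follower was marked. If a head becomes empty, the opening is not early, so $K'$ goes from zero to at most one.

A hit is possible only if $K'(t)\le1$, and then $K'\le1$ still holds after the first change. Filling an empty user raises $K'$ by at most one. It does so only if that user is a follower with an empty predecessor and an empty or absent successor. We mark this user if $K'$ reaches two.

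While $K'=2$, non-faulty slots contain no hits. The marked follower then receives no packets, and its neighbors in the chain stay empty. This proves the claim.

Let $X$ count the times $t<3W$ with $S\le t\le\sigma$ and $K'(t)=2$. Whether $t$ is counted is determined by the history before slot $t$ is played. At such a time, at most two followers are active. By (1) and (6), the marked follower succeeds with conditional probability at least
$$\frac1\varepsilon\Big(\frac{\varepsilon}{1+\varepsilon}\Big)^2\Big(1-\frac{26}n\Big)\ge\frac\varepsilon2 .$$
Every packet sent in this way arrived in a hit during a sparse slot before $3W$. The expected number of such packets is at most $3W\omega$. Hence
$$EX\le6W\omega/\varepsilon=O(Wn^{-13}).$$

On $\mathcal E$, by (i), a slot in $[W,3W)$ can be faulty only for one of the last two reasons. Therefore
$$P(\mathcal E\cap\{\sigma<3W\})\le3W\omega^2+\omega EX=O(n^{20}/N)+O(1/n)=O(1/n).$$
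On $\mathcal E\cap\{\sigma\ge3W\}$, (ii) gives $S\le2W$. Every $t\in[2W,3W)$ with $K(t)\ge2$ is then counted by $X$. By stationarity,
$$W\,P(K\ge2)\le EX+W\cdot O(1/n).$$
Dividing by $W$ proves the lemma. ∎
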